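# The Sharp Curvature Exponent for the Length of Proximal Point Sequences of Quasiconvex Functions on Hadamard Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract**

We bound the total length of the sequence generated by the proximal point method for a proper lower semicontinuous quasiconvex function on a Hadamard manifold of dimension $n\ge2$. The proximal parameters are arbitrary. Suppose that a minimizer lies at distance $R$ from the initial point, and that the sectional curvature is at least $-\kappa^2$ on the ball of radius $2R$ about that minimizer. We prove that the length is at most $CR\exp\big(\kappa R+C(\kappa R)^{1-1/n}\big)$, where $C$ depends only on $n$. The known estimate, obtained from the theory of self-contracted curves, has leading exponent $(n-1)\kappa R$. The new leading exponent does not depend on the dimension, and it is optimal. On every Hadamard manifold containing a totally geodesic hyperbolic plane of curvature $-\kappa^2$, convex functions and constant parameters already give lengths arbitrarily close to $\sinh(\kappa R)/\kappa$ or larger. In particular, we determine the exact exponential growth rate of the worst-case length on hyperbolic spaces, on the positive definite cone and on the second order cone.

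**Keywords:** Proximal Point Methods, Hadamard Manifolds, Quasiconvex Functions, Fejér Convergence, Self-Contracted Curves, Path Length.

## 1 Introduction

Let $M$ be a Hadamard manifold of dimension $n\ge 2$ with distance $d$. We consider the problem

$$\min_{x\in M} f(x), \tag{1.1}$$

where $f:M\to\mathbb R\cup\{+\infty\}$ is proper, lower semicontinuous and quasiconvex. Given $x^0\in M$ and parameters $\lambda_k>0$, the proximal point method chooses

$$x^k\in\arg\min\{f(x)+(\lambda_k/2)\,d^2(x,x^{k-1}) : x\in M\}. \tag{1.2}$$

Ferreira and Oliveira [8] proved the convergence of (1.2) for convex functions that have a minimizer, when $\sum 1/\lambda_k=\infty$. Papa Quiroz and Oliveira [15, Theorem 4.5] treated the quasiconvex case; see also [16]. If $f$ is continuous on its domain, the optimal set $X^*$ is nonempty and $\{\lambda_k\}$ is bounded, they show that $\{x^k\}$ converges to a limiting critical point. They also prove that the limit is within $2\,\mathrm{dist}(x^0,X^*)$ of $x^0$. These results do not say how far the iterates travel on the way.

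That question was later studied through self-contracted curves, which were introduced in [7] and include proximal sequences. In Euclidean space the length of such a curve is at most a dimensional constant times its diameter; see Manselli and Pucci [13] and Daniilidis, David, Durand-Cartagena and Lemenant [5]. For path length bounds under further hypotheses on $f$, see [10]. Bounded self-contracted curves also have finite length in Riemannian manifolds [6], in finite dimensional normed spaces [18], and in spaces with weak lower curvature bounds [12]. Steepest descent curves on surfaces of constant curvature were studied in [9].

The closest earlier result is due to Ohta [14]. On a Hadamard manifold he bounds the length by the volume of a neighborhood of the curve. If the sectional curvature is at least $-\kappa^2$ and $R=\mathrm{dist}(x^0,X^*)$, his theorem and volume comparison give

$$\sum_{k\ge1} d(x^k,x^{k-1})\le C R\,e^{(n-1)\kappa R}, \tag{1.3}$$

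with $C=C(n)$. We know of no better exponent in the literature for $n\geq 3$.

The main result of this paper removes the dimension from the leading exponent. For arbitrary parameters $\lambda_k>0$ we prove

$$\sum_{k\ge1} d(x^k,x^{k-1})\le C R\,\exp\Big(\kappa R+C(\kappa R)^{1-1/n}\Big), \tag{1.4}$$

again with $C=C(n)$. The curvature bound is needed only on the ball of radius $2R$ about a minimizer nearest to $x^0$, so (1.4) applies on every Hadamard manifold. We also show that the coefficient $1$ in front of $\kappa R$ cannot be lowered, in any dimension, even for convex $f$. Estimate (1.4) improves (1.3) when $n\ge3$ and $\kappa R$ is large in terms of $n$.

The proof uses more than self-contractedness. The proximal path approaches every point in the *convex hull* of its future. If this hull contains a ball, the length is controlled by the inverse of its radius, as in the classical theory of Fejér monotone sequences [3, Chapter 5]. But the hull may be extremely thin, and in variable curvature it does not lie close to any evident linear subspace. Lemma 3.1 provides a substitute for the ball in a thin hull. It uses a center of mass in the sense of Karcher [11] and a penalization of Ekeland type, and it needs no bound on the derivatives of the curvature. We apply it repeatedly while moving the point of observation toward the curve. Separating wide directions from thin ones is an idea familiar from nested convex body chasing [1, 2], and an induction on the dimension for self-contracted curves appears in [18]. Ohta's theorem is used only at bounded scales.

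The paper is organized as follows. Section 2 collects the comparison results that we need. Section 3 proves the length estimate for a class of curves. Section 4 applies it to the proximal method, proves that the exponent is optimal, and discusses examples. Section 5 states what remains open.

## 2 Some Basic Facts on Hadamard Manifolds and Self-Contracted Curves

We write $\log_p y=\exp_p^{-1}y$, we denote by $[p,y]$ the geodesic segment from $p$ to $y$, and we denote by $B(p,r)$ the closed ball. A function is *quasiconvex* if its sublevel sets are geodesically convex. The Fréchet and limiting subdifferentials, as defined in [15, Section 3], are denoted by $\widehat\partial f$ and $\partial f$. Constants called $C$ depend only on $n$ and may change from line to line.

The following facts can be found in [4, Chapter II.2]. The distance between two constant speed geodesics is a convex function of time. Balls are convex. If $K$ is a nonempty closed convex set, then $\mathrm{dist}(\cdot,K)$ is convex, every $x$ has a unique projection $P_Kx$ on $K$, and

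$$d(P_Kx,z)\le d(x,z)\qquad\text{for all } z\in K. \tag{2.5}$$

We also use Bishop's volume comparison theorem and the following forms of the Hessian and Rauch comparison theorems; see [17, Chapter IV].

**Theorem 2.1** *Let $M$ be a Hadamard manifold.*

**a.** *The vector field $V(p)=\log_p y$ equals $-\mathrm{grad}\,\frac12d^2(\cdot,y)$. If the sectional curvature is at least $-1$ along $[p,y]$, then $\|\nabla V(p)\|\le 1+d(p,y)$.*

**b.** *If the sectional curvature is at least $-1$ on $B(p,T)$, then for all unit vectors $u,u'\in T_pM$,*
$$d(\exp_p Tu,\exp_p Tu')\le \angle(u,u')\sinh T\le e^T\|u-u'\|.$$

When $d(p,x)\ge T>0$, let $q_T(p,x)$ be the point of $[p,x]$ at distance $T$ from $p$.

**Lemma 2.1** *If $d(p,x)\ge T$ and $d(p',x)\ge T$, then $d(q_T(p,x),q_T(p',x))\le d(p,p')$.*

**Proof.** Put $\theta=T/d(p,x)$, and let $q'$ be the point of $[p',x]$ at distance $\theta\,d(p',x)$ from $p'$. By convexity, $d(q_T(p,x),q')\le(1-\theta)d(p,p')$. Moreover
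$$d(q',q_T(p',x))=\theta\,|d(p',x)-d(p,x)|\le\theta\, d(p,p').$$
Adding the two estimates gives the result. ■

**Definition 2.1** *A curve $\gamma$ is* self-contracted *if $d(\gamma(t),\gamma(t'))\le d(\gamma(s),\gamma(t'))$ whenever $s\le t\le t'$.*

**Theorem 2.2** (Ohta) *Let $\gamma$ be a self-contracted curve with bounded image $\Gamma$ in an $n$-dimensional Hadamard manifold. For $\sigma>0$, let $\Gamma_\sigma$ be the $\sigma$-neighborhood of $\Gamma$. Then*
$$\mathrm{length}(\gamma)\le C\,\sigma^{-n}\,\mathrm{vol}(\Gamma_\sigma)\,\mathrm{diam}\,\Gamma .$$

**Proof.** See [14], Theorem 3.3 and formula (3.8). ■

## 3 The Length of Convexly Fejér Curves

**Definition 3.1** *Let $\gamma:[0,\tau]\to M$ be continuous and let $o\in M$. Denote by $K_t$ the closed convex hull of $\gamma([t,\tau])\cup\{o\}$. We call $\gamma$* convexly Fejér with target $o$ *if*

$$d(\gamma(t),z)\le d(\gamma(s),z)\qquad\text{for all } s\le t \text{ and all } z\in K_t. \tag{3.6}$$

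The sets $K_t$ decrease with $t$. Hence, for $z\in K_b$, the function $t\mapsto d(\gamma(t),z)$ is nonincreasing on $[0,b]$. In particular $\gamma$ is self-contracted, and all the sets $K_t$ lie in the ball $B(o,d(\gamma(0),o))$.

**Theorem 3.1** *Let $\gamma$ be convexly Fejér with target $o$, and put $R=d(\gamma(0),o)$. Let $\kappa\ge 0$ be such that the sectional curvature is at least $-\kappa^2$ on $B(o,2R)$. Then*
$$\mathrm{length}(\gamma)\le CR\exp\Big(\kappa R+C(\kappa R)^{1-1/n}\Big),$$
*where $C$ depends only on $n$.*

We begin with a reduction. Put $r_0=2n+6$. If $R=0$, the curve is constant. If $R>0$ and $\kappa R\le r_0+1$, then $\mathrm{vol}\,B(o,2R)\le CR^n$, and Theorem 2.2 with $\sigma=R$ gives $\mathrm{length}(\gamma)\le CR$. In the remaining case we rescale the metric. Thus, for the rest of this section, we assume that

$$R\ge r_0+1\quad\text{and the sectional curvature is at least } -1 \text{ on } B(o,2R). \tag{3.7}$$

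### 3.1 Thin Convex Sets

For a closed convex set $K$, a point $p\in K$ and an integer $m\ge1$, define
$$w_m(K,p)=\max\{\|v_1\wedge\dots\wedge v_m\| : v_i\in T_pM,\ \|v_i\|\le1,\ \exp_pv_i\in K\}.$$
Here $\|v_1\wedge\dots\wedge v_m\|$ is the $m$-dimensional volume of the parallelepiped spanned by the $v_i$. The quantity $w_m$ increases with $K$, and $w_{n+1}=0$. We fix the constants
$$\Lambda=3n(2\sqrt n)^n,\qquad c=\frac1{1536\,n\Lambda^2}.$$

The next lemma deals with a set that is wide in $m$ directions and thin in the others. It finds a point at which a nonnegative difference of distance functions is bounded below *linearly* in its slope.

**Lemma 3.1** *Let $K'\subset K\subset B(o,R)$ be closed convex sets. Let $p_0\in K'$, $1\le m\le n$, $0<\rho\le1$ and $\alpha>0$. Suppose that*
$$w_m(K',p_0)\ge\rho,\qquad w_{m+1}(K,p)\le c\rho\alpha\quad\text{for all } p\in K'\cap B(p_0,1).$$
*Then there is a point $p_*\in K'\cap B(p_0,1/2)$ with the following property. Let $x,x'\in K$ be at distance at least $2$ from $p_*$, and put $\varphi=d(x,\cdot)-d(x',\cdot)$. If*
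$$\varphi\ge0\ \text{ on } K'\qquad\text{and}\qquad\|\mathrm{grad}\,\varphi\|\ge\alpha\ \text{ on } K'\cap B(p_*,1/8),$$
*then $\varphi(p_*)\ge c\rho^2\alpha$.*

**Proof.** *Step 1: choice of $p_*$.* Choose $v_1,\dots,v_m$ that attain $w_m(K',p_0)$. Put $y_0=p_0$ and $y_i=\exp_{p_0}v_i$ for $1\le i\le m$. All these points belong to $K'$. Let $V_i(p)=\log_py_i$ for $0\le i\le m$.

On the convex set $K'\cap B(p_0,1)$ we have $\|V_i\|\le2$, and Theorem 2.1a gives $\|\nabla V_i\|\le3$. Hence the function $\|V_1\wedge\dots\wedge V_m\|$ is Lipschitz on this set, with constant $3m2^{m-1}\le\Lambda$.

Set
$$\beta=\frac{\rho}{8n\Lambda},\qquad\delta=\frac{\beta\rho}{12\Lambda}.$$
Let $p_*$ be the unique minimizer over $M$ of the strongly convex function
$$\tfrac12d^2(\cdot,y_0)+\tfrac\beta2\sum_{i=1}^md^2(\cdot,y_i).$$
By (2.5), projection on $K'$ does not increase this function, so $p_*\in K'$. The field $Z=V_0+\beta\sum_{i=1}^mV_i$ vanishes at $p_*$. Therefore $d(p_*,p_0)\le m\beta\,(1+d(p_*,p_0))$, which gives
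$$d(p_*,p_0)\le2m\beta\le\frac{\rho}{4\Lambda}.$$
We also have $\delta\le\rho/(4\Lambda)\le1/8$. Consequently, at every point of $D=K'\cap B(p_*,\delta)$,

$$\|V_1\wedge\dots\wedge V_m\|\ge\rho/2,\qquad\|Z\|\le3(1+m\beta)\delta\le6\delta. \tag{3.8}$$

*Step 2: two linear estimates.* Fix $p\in D$, and let $E\subset T_pM$ be the span of $V_1(p),\dots,V_m(p)$. For $g\in T_pM$ write $g=g_E+g_\perp$, with $g_E\in E$ and $g_\perp\perp E$.

The matrix with columns $V_1,\dots,V_m$ has singular values at most $2\sqrt m$, and their product is at least $\rho/2$. So the least singular value is at least $\rho/(2(2\sqrt m)^{m-1})$, and

$$\|g_E\|\le\frac{\Lambda}{\rho}\max_{1\le i\le m}|\langle g,V_i\rangle|. \tag{3.9}$$

Next, let $u$ be a unit vector with $\exp_pu\in K$. The vectors $V_i/2$ have norm at most $1$, and $\exp_p(V_i/2)\in K$. Hence

$$\|u_\perp\|=\frac{\|V_1\wedge\dots\wedge V_m\wedge u\|}{\|V_1\wedge\dots\wedge V_m\|}\le\frac{2^m\,c\rho\alpha}{\rho/2}\le\frac{\alpha}{16}. \tag{3.10}$$

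*Step 3: penalization.* Note that $c\rho^2\alpha=\alpha\delta/16$. Suppose, for a contradiction, that $\varphi(p_*)<\alpha\delta/16$. Let $p$ minimize
$$\psi=\varphi+\frac{\alpha}{16\delta}\,d^2(\cdot,p_*)$$
over the compact set $K'$. Since $\varphi(p)\ge0$ and $\psi(p)\le\varphi(p_*)$, we have $p\in D$. In particular $p$ is at distance at least $1$ from $x$ and from $x'$, so $\psi$ is smooth near $p$.

Let $u$ and $u'$ be the unit vectors at $p$ that point to $x$ and $x'$. Then
$$g:=\mathrm{grad}\,\psi(p)=u'-u+e,\qquad\|e\|\le\alpha/8.$$
By hypothesis $\|u'-u\|\ge\alpha$, so $\|g\|\ge7\alpha/8$. The points $\exp_pu$ and $\exp_pu'$ belong to $K$, so (3.10) gives $\|g_\perp\|\le\alpha/4$.

Each segment $[p,y_i]$ lies in $K'$. By minimality, $\langle g,V_i(p)\rangle\ge0$ for $0\le i\le m$. Using (3.8), we obtain for $1\le i\le m$
$$0\le\beta\langle g,V_i\rangle\le\langle g,Z\rangle\le6\delta\|g\|.$$
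Then (3.9) gives
$$\|g_E\|\le \frac{6\Lambda\delta}{\beta\rho}\|g\|=\frac{\|g\|}2 .$$
Thus $\|g\|\le\|g\|/2+\alpha/4$, that is, $\|g\|\le\alpha/2$. This contradicts $\|g\|\ge7\alpha/8$. ■

### 3.2 Subdivision of the Curve

**Definition 3.2** *A compact interval $I\subset[0,\tau]$ is an* $r$-piece with base $z$ *if $z\in K_t$ and $r-1\le d(\gamma(t),z)\le r$ for all $t\in I$. We denote by $G(r)$ the supremum of $\mathrm{length}(\gamma|_I)$ over all $r'$-pieces with $r'\le r$ and any base.*

Consider an $r$-piece with $r\le r_0$ and base $z$. The $1$-neighborhood of its image lies in $B(z,r_0+1)$, and this ball is contained in $B(o,2R)$ by (3.7). Theorem 2.2 with $\sigma=1$ and volume comparison give

$$G(r_0)\le C_0, \tag{3.11}$$

where $C_0$ depends only on $n$.

For a piece $I$ with base $z$, and for $t\in I$ and $1\le m\le n+1$, put
$$W_m(t)=\max\{w_m(K_t,p):p\in K_t\cap B(z,m)\}.$$
Each $W_m$ is nonincreasing on $I$, and $W_{n+1}=0$. We also put $C_1=(4n+7)(2n+7)/c$.

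**Lemma 3.2** *Let $I$ be an $r$-piece with $r\le R$, and let $[a,b]\subset I$. Suppose that $1\le m\le n$, $0<\rho\le1$, $1\le T\le r-n-3$, and*
$$W_m(b)\ge\rho,\qquad W_{m+1}(a)\le\tfrac c2\,\rho\,e^{-T}.$$
*Then*
$$\mathrm{length}(\gamma|_{[a,b]})\le C_1\,\rho^{-2}e^{T}\,G(r-T+n+3).$$

**Proof.** Let $z$ be the base of $I$. Choose $p_0\in K_b\cap B(z,m)$ with $w_m(K_b,p_0)\ge\rho$. Since $B(p_0,1)\subset B(z,m+1)$, Lemma 3.1 applies with $K'=K_b$, $K=K_a$ and $\alpha=e^{-T}/2$. It provides a point $p_*\in K_b$ with $d(p_*,z)\le n+1$. For $t\in[a,b]$ we then have

$$T+1\le r-n-2\le d(\gamma(t),p_*)\le r+n+1. \tag{3.12}$$

The point $q(t)=q_T(p_*,\gamma(t))$ depends continuously on $t$. It belongs to $K_t$, because both $p_*$ and $\gamma(t)$ do.

Put $t_0=a$. While $t_{i-1}<b$, let $t_i$ be the first $t\in(t_{i-1},b]$ with $d(q(t),q(t_{i-1}))=1$. If there is no such $t$, put $t_i=b$. By uniform continuity this produces a finite partition $a=t_0<\dots<t_N=b$.

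We first bound $N$. Fix $1\le i<N$, and put $x=\gamma(t_{i-1})$, $x'=\gamma(t_i)$ and $\varphi=d(x,\cdot)-d(x',\cdot)$. By (3.6), $\varphi\ge0$ on $K_b$. Let $p\in K_b\cap B(p_*,1/8)$. By (3.12) and Lemma 2.1,
$$d(q_T(p,x),q_T(p,x'))\ge d(q(t_{i-1}),q(t_i))-\tfrac14=\tfrac34 .$$
Since $T\le R$, the ball $B(p,T)$ lies in $B(o,2R)$, and Theorem 2.1b applies at $p$. The vector $\mathrm{grad}\,\varphi(p)$ is the difference of the unit vectors that point to $x'$ and $x$. Hence
$$\|\mathrm{grad}\,\varphi(p)\|\ge\tfrac34e^{-T}\ge\alpha .$$
The conclusion of Lemma 3.1 now gives
$$d(\gamma(t_{i-1}),p_*)-d(\gamma(t_i),p_*)\ge\tfrac c2\,\rho^2e^{-T}.$$
By (3.12), the sum of the left-hand sides over $1\le i<N$ is at most $2n+3$. Therefore
$$N\le(4n+7)\,c^{-1}\rho^{-2}e^T .$$

Now fix $1\le i\le N$ and let $t\in[t_{i-1},t_i]$. We have $d(q(t),q(t_i))\le2$ and $d(\gamma(t),q(t))=d(\gamma(t),p_*)-T$. So (3.12) yields
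$$r-T-n-4\le d(\gamma(t),q(t_i))\le r-T+n+3 .$$
Since $q(t_i)\in K_{t_i}$, the middle term is a continuous nonincreasing function of $t$. Thus $[t_{i-1},t_i]$ is a union of at most $2n+7$ pieces with base $q(t_i)$, and each of them is an $r'$-piece with $r'\le r-T+n+3$. Summing their lengths over $i$ proves the lemma. ■

### 3.3 Proof of Theorem 3.1

Let $0<\eta\le1$ and $C_2=nC_1e^{2n+6}$. Define $\rho_1=1$ and, for $1\le m<n$,

$$T_m=\eta^{-1}\log\big(C_2\rho_m^{-2}\big),\qquad\rho_{m+1}=\tfrac c2\,\rho_m\,e^{-T_m}. \tag{3.13}$$

Put $T_n=+\infty$. The numbers $\rho_m$ decrease, and $T_m\ge2n+6$ for every $m$. Let $A=nC_0C_1\rho_n^{-2}$. We claim that

$$G(r)\le A\,e^{(1+\eta)r}\qquad\text{for }0\le r\le R. \tag{3.14}$$

For $r\le r_0$ this follows from (3.11). We proceed by induction in steps of size $1$. Let $I$ be an $r$-piece with base $z$, where $r_0<r\le R$, and assume (3.14) for all radii at most $r-1$. It suffices to show that $\mathrm{length}(\gamma|_I)\le Ae^{(1+\eta)r}$.

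For $t\in I$, the set $K_t$ contains the segment $[z,\gamma(t)]$, whose length is at least $1$. So $W_1(t)\ge1=\rho_1$. Let $m(t)$ be the largest $m\le n$ with $W_m(t)\ge\rho_m$. This function is nonincreasing, so it divides $I$ into at most $n$ intervals on which it is constant.

Let $[a,b]$ be a compact subinterval of one of them, on which $m(t)=m$. Put
$$T=\min\{T_m,\ r-n-3\}.$$
Then $W_m(b)\ge\rho_m$. If $m<n$, then $W_{m+1}(a)<\rho_{m+1}\le\frac c2\rho_me^{-T}$. If $m=n$, then $W_{m+1}(a)=0$. In both cases Lemma 3.2 applies with $\rho=\rho_m$.

If $T=r-n-3$, the lemma and (3.11) give
$$\mathrm{length}(\gamma|_{[a,b]})\le C_1\rho_n^{-2}e^rG(r_0)\le\frac An\,e^{(1+\eta)r}.$$

If $T=T_m$, then $r-T+n+3\le r-1$. The lemma, the induction hypothesis and (3.13) give
$$
\begin{aligned}
\mathrm{length}(\gamma|_{[a,b]})&\le C_1\rho_m^{-2}e^{T_m}A\,e^{(1+\eta)(r-T_m+n+3)}\\
&\le C_1e^{2n+6}\rho_m^{-2}e^{-\eta T_m}A\,e^{(1+\eta)r}=\frac An\,e^{(1+\eta)r}.
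\end{aligned}
$$

Since $\gamma$ is continuous, the same bound holds on each of the at most $n$ intervals, whether or not it is closed. Adding these bounds proves (3.14).

By (3.13),
$$1+\log(1/\rho_{m+1})\le C\eta^{-1}\big(1+\log(1/\rho_m)\big),$$
and therefore $A\le\exp(C\eta^{1-n})$. The function $d(\gamma(t),o)$ is continuous and nonincreasing, with values in $[0,R]$. So $[0,\tau]$ is a union of at most $R+1$ pieces with base $o$ and radius at most $R$. Hence
$$\mathrm{length}(\gamma)\le(R+1)\exp\big(R+\eta R+C\eta^{1-n}\big).$$
Taking $\eta=R^{-1/n}$ and undoing the rescaling completes the proof. ■

## 4 Proximal Method for Unconstrained Minimization

Let $\{x^k\}$ be a sequence that satisfies (1.2), with arbitrary $\lambda_k>0$. Such a sequence exists whenever $f$ is proper, lower semicontinuous and bounded below. Comparing $x^k$ with $x^{k-1}$ in (1.2) gives

$$f(x^k)+(\lambda_k/2)\,d^2(x^k,x^{k-1})\le f(x^{k-1}). \tag{4.15}$$

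### 4.1 The Quasiconvex Case

We use the following assumptions.

**Assumption A.** $f$ is proper, lower semicontinuous and quasiconvex.

**Assumption B.** The set $U=\{x\in M:f(x)\le\inf_kf(x^k)\}$ is nonempty.

The set $U$ contains every global minimizer. By (4.15) and lower semicontinuity, it also contains every cluster point of $\{x^k\}$. So Assumption B can fail only if $d(x^0,x^k)\to\infty$.

**Proposition 4.1** *Under Assumptions A and B, for every $N$ and every $o\in U$, the geodesic polygon with vertices $x^0,\dots,x^N$ is convexly Fejér with target $o$.*

**Proof.** For $k\ge1$ the set $S_k=\{x:f(x)\le f(x^k)\}$ is closed and convex. As observed in [15, proof of Theorem 4.4], relation (1.2) implies that $x^k$ is the projection of $x^{k-1}$ on $S_k$. It is then also the projection of every point of $[x^{k-1},x^k]$.

Let $\gamma$ be the polygon. Since the sets $K_t$ decrease, it suffices to check (3.6) when $s\le t$ are parameters of the same side $[x^{k-1},x^k]$. The set
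$$Q=\{x:\mathrm{dist}(x,S_k)\le d(\gamma(t),x^k)\}$$
is closed and convex. It contains $[\gamma(t),x^k]$. It also contains $S_k$, and therefore $o$ and all later sides. Thus $K_t\subset Q$. Moreover,
$$\mathrm{dist}(\gamma(s),Q)\ge d(\gamma(s),x^k)-d(\gamma(t),x^k)=d(\gamma(s),\gamma(t)).$$
Hence $\gamma(t)=P_Q\gamma(s)$, and (3.6) follows from (2.5). ■

**Theorem 4.1** *Suppose that Assumptions A and B hold. Let $o\in U$, for instance a minimizer of $f$, and put $R=d(x^0,o)$. Let $\kappa\ge0$ be such that the sectional curvature is at least $-\kappa^2$ on $B(o,2R)$. Then, for any positive parameters $\lambda_k$,*
$$\sum_{k=1}^\infty d(x^k,x^{k-1})\le L:=CR\exp\Big(\kappa R+C(\kappa R)^{1-1/n}\Big),$$
*where $C$ depends only on $n$. In particular, $\{x^k\}$ converges to a point $\bar x\in U$.*

**Proof.** Apply Theorem 3.1 to the polygons of Proposition 4.1, and let $N\to\infty$. A suitable $\kappa$ always exists because closed balls are compact. So $\{x^k\}$ is a Cauchy sequence, and its limit belongs to $U$. ■

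The next corollary gives a stationarity rate with the constant $L$. Its last two items follow by standard arguments, and they show that Theorem 4.1 contains [15, Theorem 4.5].

**Corollary 4.1** *Under the assumptions of Theorem 4.1, the following statements hold.*

**a.** *For every $N\ge1$,*
$$\min_{1\le k\le N}\mathrm{dist}\big(0,\widehat\partial f(x^k)\big)\le \frac{L}{\sum_{k=1}^N1/\lambda_k}.$$

**b.** *If $\lambda=\liminf_k\lambda_k$ is finite, then $\bar x$ minimizes $f+(\lambda/2)d^2(\cdot,\bar x)$. Hence $0\in\widehat\partial f(\bar x)$, and $\bar x$ minimizes $f$ if $f$ is convex or $\lambda=0$.*

**c.** *If $f$ is continuous on its domain and $\sum_k1/\lambda_k=\infty$, then $0\in\partial f(\bar x)$.*

**Proof.**

**a.** The optimality condition for (1.2) gives $g^k:=\lambda_k\log_{x^k}x^{k-1}\in\widehat\partial f(x^k)$. By Theorem 4.1, $\sum_k\|g^k\|/\lambda_k\le L$.

**b.** For every $x\in M$ we have $f(\bar x)\le f(x^k)\le f(x)+(\lambda_k/2)d^2(x,x^{k-1})$. Pass to the limit along a subsequence on which $\lambda_k\to\lambda$.

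**c.** The estimate in item a shows that $g^k\to0$ along a subsequence. By continuity, $f(x^k)\to f(\bar x)$. The definition of $\partial f$ gives the result. ■

The same bound holds in continuous time.

**Corollary 4.2** *Let $f:M\to\mathbb R$ be continuously differentiable and quasiconvex, with a minimizer $o$. Let $\gamma:[0,\infty)\to M$ solve $\gamma'=-\mathrm{grad}\,f(\gamma)$. Put $R=d(\gamma(0),o)$, and let $\kappa$ and $L$ be as in Theorem 4.1. Then $\mathrm{length}(\gamma)\le L$.*

**Proof.** Restrict $\gamma$ to an interval $[0,\tau]$. If $s\le t$ and $z\in K_t$, quasiconvexity gives $f\le f(\gamma(s))$ on $[\gamma(s),z]$. Hence
$$\frac{d}{ds}\,\tfrac12d^2(\gamma(s),z)=\langle\mathrm{grad}\,f(\gamma(s)),\log_{\gamma(s)}z\rangle\le0 .$$
So the restriction is convexly Fejér with target $o$. Apply Theorem 3.1 and let $\tau\to\infty$. ■

### 4.2 The Convex Case: Optimality of the Exponent

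The following construction forces the iterates to follow a horocycle closely.

**Theorem 4.2** *Let $\kappa>0$, and suppose that $M$ contains a totally geodesic copy of the hyperbolic plane of curvature $-\kappa^2$. Let $R>0$ and $0<\theta<1$. Then there exist*

- *a proper lower semicontinuous convex function $f$, continuous on its domain and with $X^*\neq\emptyset$,*
- *a point $x^0$ with $\mathrm{dist}(x^0,X^*)\le R$, and*
- *a number $\lambda>0$,*

*such that the sequence (1.2) with $\lambda_k\equiv\lambda$ satisfies*
$$\sum_{k=1}^\infty d(x^k,x^{k-1})\ge\theta\,\frac{\sinh\kappa R}{\kappa}.$$

**Proof.** By rescaling we may assume $\kappa=1$. The plane is a closed convex subset of $M$, and we set $f=+\infty$ outside it. So we may work in the half-plane $\{(\xi,\zeta):\zeta>0\}$ with the metric $(d\xi^2+d\zeta^2)/\zeta^2$.

Let $\varepsilon>0$ and $h=\xi-\varepsilon\zeta$. In the orthonormal frame $(\zeta\partial_\xi,\zeta\partial_\zeta)$,
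$$\mathrm{grad}\,h=\zeta\begin{pmatrix}1\\-\varepsilon\end{pmatrix},\qquad\mathrm{Hess}\,h=\zeta\begin{pmatrix}\varepsilon&1\\1&-\varepsilon\end{pmatrix},\qquad\mathrm{Hess}\,\ln\zeta=\begin{pmatrix}-1&0\\0&0\end{pmatrix}.$$
The horoball $H=\{\zeta\ge1\}$ is convex. For a vector $w=(a,b)$ at a point of $H$, put $t=a-\varepsilon b$. Then
$$\mathrm{Hess}\,h(w,w)+\varepsilon^{-1}\langle\mathrm{grad}\,h,w\rangle^2=\zeta(\varepsilon a^2+\varepsilon b^2+2tb)+\varepsilon^{-1}\zeta^2t^2\ge0 .$$
Hence $e^{h/\varepsilon}$ is convex on $H$. Define
$$f=\max\{1,e^{h/\varepsilon}\}\ \text{ on } H,\qquad f=+\infty\ \text{ elsewhere}.$$
Then $X^*=H\cap\{h\le0\}$. Take $x^0=(\sinh R,1)$. The point $(0,\cosh R)$ belongs to $X^*$ and is at distance $R$ from $x^0$.

Write $d_k=d(x^k,x^{k-1})$ and $\ell=\sum_kd_k$. By (4.15),
$$\sum_kd_k^2\le\delta^2:=2f(x^0)/\lambda .$$

Suppose that $d_k>0$, and put $h_k=\max\{h(x^k),0\}$. The point $x^k$ is the projection of $x^{k-1}$ on $H\cap\{h\le h_k\}$, so $h(x^{k-1})>h_k$. Let $p$ be a point of $\{h\le h_k\}$ nearest to $x^{k-1}$, and let $d'=d(p,x^{k-1})$. In the frame above,
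$$\log_px^{k-1}=\frac{d'}{\sqrt{1+\varepsilon^2}}\,(1,-\varepsilon).$$
Taylor's formula for $\ln\zeta$ along $[p,x^{k-1}]$ gives
$$\ln\zeta(p)-\varepsilon d'-d'^2/2\le\ln\zeta(x^{k-1})\le\ln\zeta(p).$$
The second inequality shows that $p\in H$, so $p=x^k$ and $d'=d_k$. Summing the first inequality over the steps, we obtain $\ln\zeta(x^k)\le\varepsilon\ell+\delta^2/2$ for all $k$.

The function $\ln\zeta$ is $1$-Lipschitz and $d_k\le\delta$. So along the whole polygon,
$$\|\mathrm{grad}\,h\|\le\sqrt{1+\varepsilon^2}\,\exp(\varepsilon\ell+\delta^2/2+\delta).$$
By Corollary 4.1b the limit $\bar x$ is a minimizer, so $h(\bar x)\le0$. Therefore
$$\sinh R-\varepsilon=h(x^0)\le\ell\,\sqrt{1+\varepsilon^2}\,\exp(\varepsilon\ell+\delta^2/2+\delta).$$
Choose $\varepsilon$ small, and then $\lambda$ so large that $\delta$ is small. For these choices the last inequality is incompatible with $\ell<\theta\sinh R$. ■

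Let $\mathcal L_M(R)$ be the supremum of $\sum_kd(x^k,x^{k-1})$ over all functions satisfying Assumption A with $X^*\ne\emptyset$, all initial points with $\mathrm{dist}(x^0,X^*)\le R$, all positive parameters, and all sequences (1.2).

**Corollary 4.3** *Let $\kappa>0$. Suppose that the sectional curvature of $M$ is at least $-\kappa^2$, and that $M$ contains a totally geodesic hyperbolic plane of curvature $-\kappa^2$. Then*
$$\frac{\sinh\kappa R}{\kappa}\le\mathcal L_M(R)\le CR\exp\Big(\kappa R+C(\kappa R)^{1-1/n}\Big),\qquad\lim_{R\to\infty}\frac{\ln\mathcal L_M(R)}{R}=\kappa .$$
*The same holds if the supremum is restricted to convex functions and constant parameters.*

**Proof.** Combine Theorems 4.1 and 4.2. ■

### 4.3 Examples of Proximal Methods on Hadamard Manifolds

**Example 4.1** *Hyperbolic space.* Let $M$ have constant curvature $-\kappa^2<0$. Corollary 4.3 gives $\mathcal L_M(R)=e^{(\kappa+o(1))R}$ as $R\to\infty$, in every fixed dimension $n\ge2$.

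**Example 4.2** *The positive definite cone* [15, Example 4.3]. Let $M=\mathcal S^m_{++}$ with $m\ge2$, and let the metric be the Hessian of $-\ln\det X$. At the identity, orthonormal symmetric matrices $P,Q$ span a plane of curvature $-\frac14\|PQ-QP\|_F^2$. Diagonalizing $P$ shows that $\|PQ-QP\|_F^2\le2$. Since $M$ is homogeneous, its curvature is at least $-1/2$ everywhere.

The matrices $\mathrm{diag}(Y,I_{m-2})$ with $Y\in\mathcal S^2_{++}$ and $\det Y=1$ form a totally geodesic hyperbolic plane of curvature $-1/2$. Hence, for every fixed $m\ge2$,
$$\mathcal L_M(R)=e^{(1/\sqrt2+o(1))R}\qquad\text{as } R\to\infty .$$
By comparison, the exponential growth rate of the volume of balls in this manifold is $\sqrt{m(m^2-1)/12}$.

**Example 4.3** *The second order cone* [15, Example 4.4]. Let $M=\{(t,z)\in\mathbb R^{1+m}:t>\|z\|\}$ with $m\ge2$, and let the metric be the Hessian of $-\ln(t^2-\|z\|^2)$. This manifold is isometric to the product of a line and an $m$-dimensional hyperbolic space of curvature $-1/2$. Again $\mathcal L_M(R)=e^{(1/\sqrt2+o(1))R}$ for every fixed $m$.

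## 5 Conclusion

Theorem 4.1 strengthens the convergence theorem for quasiconvex functions in [15] to an a priori bound on the whole proximal path, valid for arbitrary parameters. Its leading exponent $\kappa R$ does not depend on the dimension, and Theorem 4.2 shows that this exponent is optimal.

The upper and lower bounds still differ by a factor that is subexponential in $\kappa R$. We do not know whether the length is always at most $C(n)\sinh(\kappa R)/\kappa$, and we have not tried to optimize the dependence of the constants on $n$.
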